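\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Eop}{\operatorname{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Cw}{\mathcal{C}_w}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Ergodic Risk-Sensitive Games]{Ergodic Zero-sum Risk-Sensitive Games:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of B\"auerle and Rieder on zero-sum
risk-sensitive stochastic games with Borel state and action spaces: under a Lyapunov
condition and a local minorization, the Poisson equation is solvable, the ergodic game
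has a constant value, and both players have optimal stationary policies. Once the
minorizing measure is removed from the transition law, the multiplicative Shapley
operator is a contraction in a weighted supremum norm, and the intermediate value
theorem locates the value. No entropy duality or span seminorm is needed. The proof
dispenses with the integrability assumption (F) of the original theorem and works on a
larger range of the risk-sensitivity parameter. A two-state example shows that this
range is sharp.
\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Risk-sensitive games, average reward, Poisson
equation, minorization, Banach's fixed point theorem.}

\section{Introduction}\label{sec:intro}\noindent
This note is concerned with two-person zero-sum stochastic games in which the reward
$R_n$ collected over $n$ stages is evaluated by the ergodic criterion
$$ \limsup_{n\to\infty}\frac1{n\gamma}\ln \Eop e^{\gamma R_n},\qquad \gamma\neq0. $$
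The criterion goes back to \cite{hm72}, and games on a countable state space were
treated in \cite{bg14}. For Borel spaces and rewards $0\le r\le\bar r$, the main result
of B\"auerle and Rieder \cite[Theorem 5.7]{br17} solves the Poisson equation for
$|\gamma|<\gamma_0$, with an explicit $\gamma_0$, and derives the value and a stationary
saddle point from it. (We use the numbering of the arXiv version.)

The proof in \cite{br17} rewrites the Shapley operator by entropy duality and transfers
the minorization to the resulting tilted kernels. It then establishes a local
contraction in a weighted span seminorm, following \cite{HM,sos15}, and confines value
iteration to the region where this contraction holds. A further estimate on iterates
identifies the value. Among later papers on such games, \cite{ggpp23} treats countable
state spaces by a nonlinear Krein--Rutman theorem, and \cite{bpps24} treats nonzero-sum
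games under uniform ergodicity, again by entropy duality and span contraction. We know
of no other proof of the theorem of \cite{br17}.

Our proof has three steps. First, the Lyapunov condition of \cite{br17}, which is imposed
on all tilted kernels, forces the drift inequality to hold almost surely. This yields a
weight function which is contracted by the transition law with the minorizing measure
removed. Second, Banach's theorem solves the corresponding stopped game for every trial
value $\phi\in[0,\bar r]$, and the intermediate value theorem selects a $\phi$ for which
the solution satisfies the Poisson equation. Third, the almost sure drift makes any
solution bounded along the paths of the game, so that optimality and uniqueness follow
at once. Beyond these two classical theorems we quote only standard facts on one-stage
games, which \cite{br17} uses as well. The argument works whenever
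$(1-\tilde\alpha)e^{|\gamma|\bar r}<1$, where $\tilde\alpha$ is the minorization constant.

The second step builds on known ideas. Removing a minorizing measure and determining an
eigenvalue from a scalar equation is classical for nonnegative kernels, see \cite{num84}.
The closest earlier work for games is risk-neutral: \cite{va03} solves the Shapley
equation by a contraction with the reduced kernel, and \cite{ks03} uses a parametrized
family of fixed points and its continuity in the parameter. In risk-sensitive control,
splitting is used in \cite{ds07}, where the Bellman equation is reached through uniformly
ergodic approximations. For uncontrolled chains under a global mixing condition, a sharp
threshold of the same form as ours is given in \cite{ps24}. Related to the first step,
\cite{sos15} points out that the coherent map dominating the entropic risk map need not
have a Lyapunov function. What we add is the almost sure drift with its weight function,
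and a direct multiplicative form of the fixed point argument for games.

Section \ref{sec:model} contains the model and the assumptions, and Section \ref{sec:erg}
the complete proof. Section \ref{sec:mean} is a supplement. It shows that the method does
not depend on the almost sure drift, since for small $|\gamma|$ the usual drift condition
in the mean suffices. It also covers the risk-neutral case $\gamma=0$. The discounted
games of \cite{br17} are neither used nor discussed.

\section{Model Formulation}\label{sec:model}\noindent
The state space $\E$ and the action spaces $\mathbb A,\mathbb B$ are Borel spaces. In
state $x$ the players choose from non-empty sets $\mathbb A_x\subset\mathbb A$ and
$\mathbb B_x\subset\mathbb B$. On
$\K:=\{(x,a,b):a\in\mathbb A_x,\ b\in\mathbb B_x\}$ we are given a transition kernel $Q$
to $\E$ and a reward $r:\K\to[0,\bar r]$ for player 1, where $\bar r>0$.

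Let $\mathbb P(\cdot)$ denote the set of probability measures with the weak topology.
The decision rules $f\in\mathbb F$ and $g\in\mathbb G$ are the measurable maps with
$f(x)\in\mathbb P(\mathbb A_x)$ and $g(x)\in\mathbb P(\mathbb B_x)$. Policies are
sequences $\pi=(f_n)$, $\sigma=(g_n)$, and we identify $f$ with the stationary policy
$(f,f,\ldots)$. An initial state $x$ and two policies determine the law of the process
$(X_n,A_n,B_n)$, with expectation $\Eop_x^{\pi\sigma}$. For $\gamma\ne0$ put
$$ R_n:=\sum_{k=0}^{n-1}r(X_k,A_k,B_k),\qquad
J_{\pi\sigma}(x):=\limsup_{n\to\infty}\frac1{n\gamma}
\ln\Eop_x^{\pi\sigma}\big[e^{\gamma R_n}\big], $$
and $J:=\inf_\sigma\sup_\pi J_{\pi\sigma}$. If
$J_{\pi\sigma^*}\le J_{\pi^*\sigma^*}\le J_{\pi^*\sigma}$ for all $\pi,\sigma$, then
$J=J_{\pi^*\sigma^*}=\sup_\pi\inf_\sigma J_{\pi\sigma}$ is the {\em value} of the game
and $\pi^*,\sigma^*$ are {\em optimal}.

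For functions $h$ on $\E$ and $F$ on $\K$, and for $\mu\in\mathbb P(\mathbb A_x)$,
$\nu\in\mathbb P(\mathbb B_x)$, we write
$$ Qh(x,a,b):=\int h(x')\,Q(dx'|x,a,b),\qquad
\langle F\rangle(x,\mu,\nu):=\iint F(x,a,b)\,\mu(da)\nu(db), $$
and $\lambda(h):=\int h\,d\lambda$ for a measure $\lambda$. Functions on $\E$ are also
regarded as functions on $\K$. The operators and kernels of \cite{br17} are
\begin{gather*}
U_{fg}v(x):=\frac1\gamma\ln\big\langle e^{\gamma r}Qe^{\gamma v}\big\rangle
\big(x,f(x),g(x)\big),\qquad Uv:=\inf_g\sup_fU_{fg}v,\\
\psi_v(B|x,\mu,\nu):=
\frac{\langle e^{\gamma r}Q(1_Be^{\gamma v})\rangle(x,\mu,\nu)}
{\langle e^{\gamma r}Qe^{\gamma v}\rangle(x,\mu,\nu)},\qquad \hat Q:=\psi_0,
\end{gather*}
whenever the integrals are finite. The {\em Poisson equation} for a constant $\phi$ and
a function $v$ is
\begin{equation}\label{eq:poisson}
\phi+v=Uv.
\end{equation}

Let $W:\E\to[0,\infty)$ be measurable and $w:=1+\beta W$ with $\beta>0$. Let
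$\mathcal B_w$ be the space of measurable $v$ with $\|v\|_w:=\sup|v|/w<\infty$, and $\Cw$
its subspace of continuous functions. Neither space depends on $\beta$. The assumptions
of \cite{br17} are the following, where (E) stands for (E1) and (E2).

\begin{enumerate}
\item[(A1)] All sets $\mathbb A_x$, $\mathbb B_x$ are compact.
\item[(A2)] $x\mapsto\mathbb A_x$ and $x\mapsto\mathbb B_x$ are upper and lower
semicontinuous.
\item[(A3)] $r$ is continuous.
\item[(A4')] $W$ is continuous, and so is
$(x,\mu,\nu)\mapsto\int e^{v}\,d\hat Q(\cdot|x,\mu,\nu)$ for every $v\in\Cw$.
\item[(E1)] For some $\bar\alpha\in(0,1)$ and $K>0$, all $v\in\mathcal B_w$ and all
$x,\mu,\nu$,
$$\int W(x')\,\psi_v(dx'|x,\mu,\nu)\le\bar\alpha W(x)+K.$$
\item[(E2)] For some $R>2K/(1-\bar\alpha)$, $\tilde\alpha\in(0,1)$ and
$\lambda\in\mathbb P(\E)$ we have $Q(\cdot|x,a,b)\ge\tilde\alpha\lambda$ whenever
$x\in\E_0:=\{W\le R\}$.
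\item[(F)] With $w_0:=1+W/K$ and some $K_0>0$, the function
$\langle Qe^{K_0w_0}\rangle$ is finite, and its supremum $D$ over $x\in\E_0$ and all
$\mu,\nu$ is finite.
\end{enumerate}

We use (A4') and (E1) only for point masses $\mu,\nu$, for which $\hat Q$ is
$Q(\cdot|x,a,b)$. In particular, $Qe^v$ is continuous on $\K$ for $v\in\Cw$. Taking $v=0$
in (E1) gives $\inf W\le\bar\alpha\inf W+K$, so $\E_0\ne\emptyset$. Throughout,
$$\delta:=\bar\alpha+2K/R<1.$$

Assumption (F) and the next constants serve only to state the range of $\gamma$ in
\cite{br17}. For $\bar\gamma>0$ and $\alpha_0\in(0,\underline\alpha)$, with
$\beta=\alpha_0/K$, they are
\begin{equation}\label{eq:const}
\begin{gathered}
\underline\alpha:=\frac{\tilde\alpha\,\lambda(e^{-K_0w_0})}{e^{\bar\gamma\bar r}D},\qquad
\alpha:=\max\Big\{1-\underline\alpha+\alpha_0,\frac{2+R\beta\delta}{2+R\beta}\Big\},\\
\gamma_0:=\min\big\{\bar\gamma,\,K_0(1-\alpha)/\bar r\big\}.
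\end{gathered}
\end{equation}

We need the standard facts on one-stage games.

\begin{lemma}\label{lem:one}
Assume (A1), (A2) and let $F:\K\to\R$ be continuous. Then
$\min_\nu\max_\mu\langle F\rangle(x,\mu,\nu)=\max_\mu\min_\nu\langle F\rangle(x,\mu,\nu)$,
and this number is continuous in $x$. Moreover, there are $f^*\in\mathbb F$,
$g^*\in\mathbb G$ such that $(f^*(x),g^*(x))$ is a saddle point for every $x$.
\end{lemma}

Indeed, after division by the continuous function $1+\max_{a,b}|F(x,a,b)|$ we may take
$F$ bounded. Then $\langle F\rangle$ is continuous, and $\mathbb P(\mathbb A_x)$,
$\mathbb P(\mathbb B_x)$ are compact and depend continuously on $x$ \cite{hv75}. The three
claims are now the minimax theorem \cite{fan53}, the maximum theorem \cite{berge} and the
measurable selection theorem \cite{bp73}.

Let $\val F(x)$ be the value of the game with payoff $\langle F\rangle(x,\cdot,\cdot)$ in
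which player 1 maximizes if $\gamma>0$ and minimizes if $\gamma<0$. (In the second case
apply the lemma to $-F$.) The map $\val$ is positively homogeneous, and
$$ \min_{a,b}F\le\val F\le\max_{a,b}F,\qquad |\val F-\val F'|\le\max_{a,b}|F-F'|. $$
Since $\frac1\gamma\ln$ is increasing for $\gamma>0$ and decreasing for $\gamma<0$, we have
for both signs
\begin{equation}\label{eq:Uval}
e^{\gamma Uv}=\val\big(e^{\gamma r}Qe^{\gamma v}\big),\qquad v\in\Cw.
\end{equation}

\section{Ergodic Game}\label{sec:erg}\noindent
In this section $\gamma\ne0$, and (A1)--(A3), (A4') and (E2) are in force. Put
$$ \theta:=e^{|\gamma|\bar r},\qquad
s(x):=\tilde\alpha\min\big\{1,(2-2W(x)/R)^+\big\}. $$
The function $s$ is continuous, equals $\tilde\alpha$ on $\{W\le R/2\}$ and vanishes
outside $\E_0$. By (E2),
$$ P(\cdot|x,a,b):=Q(\cdot|x,a,b)-s(x)\lambda $$
is a nonnegative measure of mass $1-s(x)$. It describes the game which is stopped with
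probability $s(x)$ in state $x$. We call $V:\E\to[1,\infty)$ a {\em $\kappa$-weight} if
$$ \ln V\in\Cw,\qquad\lambda(V)<\infty,\qquad PV\le\kappa V. $$

\begin{lemma}\label{lem:drift}
Assume (E1).
\begin{itemize}
\item[a)] For $(x,a,b)\in\K$ we have $W(x')\le\bar\alpha W(x)+K$ for
$Q(\cdot|x,a,b)$-almost all $x'$.
\item[b)] There is a $(1-\tilde\alpha)$-weight.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $c:=\bar\alpha W(x)+K$ and $t>1$. Apply (E1) to the point masses at $a,b$ and the
bounded function $v=\frac{\ln t}{\gamma}1_{\{W>c\}}$. This gives
$\int(W-c)e^{\gamma v}\,dQ(\cdot|x,a,b)\le0$, that is,
$$ t\int(W-c)^+\,dQ(\cdot|x,a,b)\le\int(c-W)^+\,dQ(\cdot|x,a,b)\le c. $$
Now let $t\to\infty$.

b) Put $\ell:=\bar\alpha R/2+K=\delta R/2$. Choose $p>0$ with $\delta^p=1-\tilde\alpha$
and let
$$V:=\max\{1,W/\ell\}^p.$$
Then $0\le\ln V\le pW/\ell$. For $x\in\E_0$, part a) gives
$\tilde\alpha\lambda(V)\le QV(x,a,b)<\infty$. We bound $PV$ by using a) and $P\le Q$.
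If $W(x)\le R/2$, then $V(x')=1$ almost surely, so
$PV=1-\tilde\alpha\le(1-\tilde\alpha)V(x)$. If $W(x)>R/2$, then $\ell$ and
$\bar\alpha W(x)+K$ are both at most $\delta W(x)$. Hence
$V(x')\le(\delta W(x)/\ell)^p=(1-\tilde\alpha)V(x)$ almost surely, and again
$PV\le(1-\tilde\alpha)V(x)$.
\end{proof}

The following fixed point argument is the core of the proof.

\begin{theorem}\label{theo:fix}
Let $V$ be a $\kappa$-weight with $\theta\kappa<1$. Then \eqref{eq:poisson} has a solution
$(\phi^*,v^*)\in[0,\bar r]\times\Cw$ with
$e^{|\gamma v^*|}\le\frac{\theta}{1-\theta\kappa}V$.
\end{theorem}

\begin{proof}
Replace $V$ by $\frac{\theta}{1-\theta\kappa}V$. Then
\begin{equation}\label{eq:super}
s+PV\le1+\kappa V\le V/\theta.
\end{equation}
The set $\mathcal H$ of continuous functions $h$ with $1/V\le h\le V$ contains the
constant $1$ and is complete for $\|h\|_V:=\sup|h|/V$. For $\phi\in[0,\bar r]$ and
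$h\in\mathcal H$ define
$$ S_\phi h:=\val\big(e^{\gamma(r-\phi)}(s+Ph)\big), $$
and note that $1/\theta\le e^{\gamma(r-\phi)}\le\theta$.

{\em Step 1: $S_\phi$ is a contraction of $\mathcal H$.} Since $\ln h\in\Cw$, the function
$Ph=Qh-s\lambda(h)$ is continuous. By Lemma \ref{lem:one}, so is $S_\phi h$. As $s+P1=1$,
Jensen's inequality for $t\mapsto1/t$ and \eqref{eq:super} give
$$ \frac\theta V\le\frac1{s+PV}\le s+P(1/V)\le s+Ph\le s+PV\le\frac V\theta. $$
Hence $S_\phi h\in\mathcal H$. For $h,h'\in\mathcal H$ we have
$$ |S_\phi h-S_\phi h'|\le\theta\max_{a,b}P|h-h'|\le\theta\kappa\,\|h-h'\|_V\,V. $$
By Banach's theorem, $S_\phi$ has the fixed point
$h_\phi=\lim_nS_\phi^n1\in\mathcal H$.

{\em Step 2: Choice of $\phi$.} From
$S_\phi h_{\phi'}=e^{\gamma(\phi'-\phi)}h_{\phi'}$ and $\|h_{\phi'}\|_V\le1$ we get
$$ \|h_\phi-h_{\phi'}\|_V\le\theta\kappa\,\|h_\phi-h_{\phi'}\|_V
+\big|e^{\gamma(\phi'-\phi)}-1\big|. $$
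Since $\theta\kappa<1$ and $\lambda(V)<\infty$, the map $\phi\mapsto\lambda(h_\phi)$ is
continuous. At one endpoint of $[0,\bar r]$ we have $\gamma(r-\phi)\ge0$ on $\K$. There
$S_\phi$ preserves the inequality $h\ge1$, so $h_\phi\ge1$. At the other endpoint
$\gamma(r-\phi)\le0$, and likewise $h_\phi\le1$. Thus $\lambda(h_{\phi^*})=1$ for some
$\phi^*\in[0,\bar r]$. For $h^*:=h_{\phi^*}$ this gives $s+Ph^*=Qh^*$, and the fixed point
equation becomes
$$ e^{\gamma\phi^*}h^*=\val\big(e^{\gamma r}Qh^*\big). $$
By \eqref{eq:Uval}, $v^*:=\frac1\gamma\ln h^*$ has the required properties.
\end{proof}

We can now prove Theorem 5.7 of \cite{br17}, in a stronger form.

\begin{theorem}\label{theo:main}
Assume (A1)--(A3), (A4') and (E), and let $\gamma\neq0$ satisfy
\begin{equation}\label{eq:range}
(1-\tilde\alpha)\,e^{|\gamma|\bar r}<1.
\end{equation}
This inequality holds in particular if (F) is satisfied and $|\gamma|<\gamma_0$.
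\begin{itemize}
\item[a)] Equation \eqref{eq:poisson} has a solution
$(\phi^*,v^*)\in[0,\bar r]\times\Cw$, and every solution $(\phi,v)\in\R\times\Cw$ has
$\phi=\phi^*$.
\item[b)] There is a pair $(f^*,g^*)\in\mathbb F\times\mathbb G$ with
$$U_{fg^*}v^*\le U_{f^*g^*}v^*\le U_{f^*g}v^*\quad
\mbox{for all }(f,g)\in\mathbb F\times\mathbb G.$$
For every such pair the stationary policies $f^*$ and $g^*$ are optimal, and the game has
the value $J(x)=J_{f^*g^*}(x)=\phi^*$ for all $x\in\E$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that (F) holds and $|\gamma|<\gamma_0$. Since $w_0\ge1$, \eqref{eq:const}
gives $1-\alpha<\underline\alpha\le\tilde\alpha e^{-2K_0}$. Hence
$|\gamma|\bar r<K_0e^{-2K_0}\tilde\alpha<\tilde\alpha<-\ln(1-\tilde\alpha)$, which is
\eqref{eq:range}.

Under \eqref{eq:range}, a solution $(\phi^*,v^*)$ exists by Lemma \ref{lem:drift} b) and
Theorem \ref{theo:fix}.

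Now let $(\phi,v)\in\R\times\Cw$ be any solution. Lemma \ref{lem:one}, applied to
$\frac1\gamma e^{\gamma r}Qe^{\gamma v}$, yields a saddle point $(f^*,g^*)$ of
$(f,g)\mapsto U_{fg}v$. Every such saddle point satisfies
$$ U_{fg^*}v\le\phi+v\le U_{f^*g}v\quad\mbox{for all }f,g. $$
The operators $U_{fg}$ are monotone and commute with the addition of constants. By the
Markov property,
$$U_{f_0g_0}\cdots U_{f_{n-1}g_{n-1}}v(x)
=\frac1\gamma\ln\Eop_x^{\pi\sigma}\big[e^{\gamma(R_n+v(X_n))}\big].$$
Iterating the two inequalities therefore gives, for all $\pi,\sigma,x$ and $n$,
\begin{equation}\label{eq:ver}
\frac1\gamma\ln\Eop_x^{\pi g^*}\big[e^{\gamma(R_n+v(X_n))}\big]\le n\phi+v(x)\le
\frac1\gamma\ln\Eop_x^{f^*\sigma}\big[e^{\gamma(R_n+v(X_n))}\big].
\end{equation}
The number $L:=\max\{W(x),R\}$ satisfies $\bar\alpha L+K\le L$. By Lemma
\ref{lem:drift} a) and induction, $W(X_n)\le L$ almost surely under all policies. So
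deleting $v(X_n)$ changes the outer terms of \eqref{eq:ver} by at most
$\|v\|_w(1+\beta L)$. Dividing by $n$ and letting $n\to\infty$ we obtain
$$ J_{\pi g^*}(x)\le\phi\le J_{f^*\sigma}(x)\quad\mbox{for all }\pi,\sigma,x. $$
Thus $f^*,g^*$ are optimal and $J=J_{f^*g^*}=\phi$. This proves b). It also proves the
uniqueness in a), because $J$ does not depend on the solution.
\end{proof}

\begin{example}
A well-known chain (see e.g.\ \cite[Section V]{ab21}, and compare \cite{ps24}) shows that
\eqref{eq:range} cannot be relaxed for either sign of $\gamma$. Let $\E=\{0,1\}$ and give
each player a single action. State $0$ is absorbing, and from state $1$ the chain moves to
$0$ with probability $\tilde\alpha$. Then (A1)--(A3), (A4'), (E) and (F) hold with $W=0$
and $\lambda$ the point mass at $0$. Let $(r(0),r(1))$ be $(0,\bar r)$ if $\gamma>0$ and
$(\bar r,0)$ if $\gamma<0$. The Poisson equation in state $0$ forces $\phi=r(0)$. In state
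$1$ it then reads, with $h=e^{\gamma v}$,
$$ h(1)=\theta\big(\tilde\alpha h(0)+(1-\tilde\alpha)h(1)\big). $$
A positive solution exists only if $\theta(1-\tilde\alpha)<1$.
\end{example}

\section{Ergodic Game with Drift in the Mean}\label{sec:mean}\noindent
Lemma \ref{lem:drift} a) shows how strong (E1) is for $\gamma\ne0$. Theorem \ref{theo:fix}
also applies under the usual Lyapunov condition, which is the case $v=0$ of (E1) for point
masses:
\begin{enumerate}
\item[(E1')] $QW\le\bar\alpha W+K$ on $\K$.
\end{enumerate}
We now admit $\gamma=0$, with the risk-neutral meaning
$$U_{fg}v(x)=\langle r+Qv\rangle(x,f(x),g(x)),\qquad
J_{\pi\sigma}(x)=\limsup_{n\to\infty}\frac1n\Eop_x^{\pi\sigma}R_n.$$
In this case (E1) and (E1') coincide. Fix $\beta\in(0,\tilde\alpha/K)$ in $w=1+\beta W$
and put
$$ \kappa:=\max\Big\{1-\tilde\alpha+\beta K,\ \frac{2+R\beta\delta}{2+R\beta}\Big\}
\in(\bar\alpha,1). $$
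The next lemma is a one-point version of the computation in \cite{HM}.

\begin{lemma}\label{lem:mean}
Assume (E1'), (E2) and that $W$ is continuous. Then $w$ is a $\kappa$-weight.
\end{lemma}

\begin{proof}
Clearly $\ln w\in\Cw$. As before $\E_0\neq\emptyset$, and
$\tilde\alpha\lambda(w)\le Qw<\infty$ there. If $W(x)\le R/2$, then
$Pw\le1-\tilde\alpha+\beta K+\bar\alpha\beta W(x)\le\kappa w(x)$. If $W(x)>R/2$, then
$Pw\le1+\delta\beta W(x)\le\kappa w(x)$, because $y\mapsto(1+\delta y)/(1+y)$ is
decreasing.
\end{proof}

\begin{theorem}\label{theo:mean}
Assume (A1)--(A3), (A4'), (E1') and (E2).
\begin{itemize}
\item[a)] If $\gamma\ne0$ and $\kappa e^{|\gamma|\bar r}<1$, then statements a) and b) of
Theorem \ref{theo:main} hold with $\Cw$ replaced by its subset
$\{v\in\Cw:e^{|\gamma v|}\in\Cw\}$.
\item[b)] If $\gamma=0$, they hold without change.
\end{itemize}
\end{theorem}

\begin{proof}
a) Existence follows from Lemma \ref{lem:mean} and Theorem \ref{theo:fix}. For a solution
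with $e^{|\gamma v|}\le cw$ we obtain \eqref{eq:ver} as before. It remains to show that
deleting $v(X_n)$ causes an error which is bounded in $n$. Fix $x,\pi,\sigma$ and let
$$ \Eop_n[Y]:=\frac{\Eop_x^{\pi\sigma}[e^{\gamma R_n}Y]}
{\Eop_x^{\pi\sigma}[e^{\gamma R_n}]},\qquad t_n:=\Eop_n[w(X_n)]. $$
Since $0\le R_{n+1}-R_n\le\bar r$, we have $\Eop_{n+1}[Y]\le\theta\Eop_n[Y]$ for $Y\ge0$.
Condition on the history up to $(X_n,A_n,B_n)$, which determines $R_{n+1}$, and use
$Qw\le\kappa w+\lambda(w)$. This gives
$$ t_{n+1}\le\kappa\Eop_{n+1}[w(X_n)]+\lambda(w)\le\theta\kappa\,t_n+\lambda(w), $$
so $(t_n)$ is bounded. By Jensen's inequality,
$1/(ct_n)\le\Eop_n[e^{\gamma v(X_n)}]\le ct_n$. Hence the error
$\frac1\gamma\ln\Eop_n[e^{\gamma v(X_n)}]$ is bounded.

b) Here the argument takes its known additive form, compare \cite{ks03,va03}. For
$v\in\Cw$ write $v=(1+v^+)-(1+v^-)$. Both terms have logarithms in $\Cw$, so $Qv$ is
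continuous by (A4'). By Lemmas \ref{lem:one} and \ref{lem:mean}, the map
$v\mapsto\val(r-\phi+Pv)$, with player 1 maximizing, is a $\kappa$-contraction of $\Cw$.
Its fixed points $v_\phi$ satisfy $\|v_\phi-v_{\phi'}\|_w\le|\phi-\phi'|/(1-\kappa)$, and
iteration from $0$ shows $v_0\ge0\ge v_{\bar r}$. So $\lambda(v_{\phi^*})=0$ for some
$\phi^*\in[0,\bar r]$. Then $Pv_{\phi^*}=Qv_{\phi^*}$, and \eqref{eq:poisson} holds. For
any solution in $\R\times\Cw$, Lemma \ref{lem:one} and iteration give \eqref{eq:ver} with
the expectations of $R_n+v(X_n)$ as outer terms. The recursion for $t_n$ with $\theta=1$
shows that $\Eop_x^{\pi\sigma}|v(X_n)|$ is bounded, and we conclude as before.
\end{proof}

\begin{remark}
In \cite[Remark 5.9]{br17}, (E1) is relaxed to a drift condition for $\hat Q$ when the game
is monotone and $\gamma<0$. That condition implies (E1'), so Theorem \ref{theo:mean}
applies, and it needs neither monotonicity nor a sign of $\gamma$. For $\beta=\alpha_0/K$
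we have $\kappa\le\alpha$. Since $\alpha e^{1-\alpha}<1$, Theorem \ref{theo:mean} covers
all $|\gamma|\le(1-\alpha)/\bar r$. This range contains $(-\gamma_0,\gamma_0)$ if
$K_0\le1$. Under (E1), Theorem \ref{theo:main} needs no restriction on $K_0$.
\end{remark}

\end{document}
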